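# A Short Convergence Proof of Variable Smoothing for DC Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the convergence theorem of Yazawa, Kume and Yamada for variable smoothing applied to the composition of a DC (difference-of-convex) function with a smooth mapping. The original proof rests on a gradient sub-consistency theorem, a calculus of outer limits, and imported estimates for the Moreau envelope. We instead rescale the variable in the definition of the envelope and read the required properties off the minimand. The theorem then follows from one telescoping sum and one passage to the limit, without proximity operators or subdifferential calculus. All of its conclusions are recovered under the same hypotheses, with a constant that is no larger. We also show that its asymptotic conclusions hold without the descent assumption.

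**Index Terms:** DC composite optimization, Moreau envelope, variable smoothing, robust phase retrieval.

## I. Introduction

Robust phase retrieval asks for a signal $x^\star\in\mathbb R^d$, up to sign, from data $b\in\mathbb R^n$ whose entries are close to $\langle a_i,x^\star\rangle^2$ outside an unknown set of outliers. Let $A$ be the matrix with rows $a_i^T$, and let $\odot$ be the entrywise product. Yazawa, Kume and Yamada [1] estimate the signal by minimizing a DC loss, such as the capped or trimmed $\ell_1$ norm, of the residual

$$\mathfrak S_{\rm RPR}(x):=(Ax)\odot(Ax)-b. \tag{1}$$

They treat this model as an instance of the following problem.

**Problem I.1** (DC composite problem [1, Problem I.2]).

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \ F(x):=(f-g)\circ\mathfrak S(x),$$

where

- (a) $f,g:\mathbb R^n\to\mathbb R$ are $L_f$- and $L_g$-Lipschitz continuous, and both are $\eta$-weakly convex with $\eta>0$, i.e., they become convex after adding $\frac\eta2\|\cdot\|^2$;
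- (b) $\mathfrak S:\mathbb R^d\to\mathbb R^n$ has an $L_{\mathrm D\mathfrak S}$-Lipschitz continuous derivative $\mathrm D\mathfrak S$;
- (c) $\inf F>-\infty$.

(In [1], the proximity operators of $f$ and $g$ are also assumed to be computable. This matters only for implementation.)

The algorithm of [1] replaces $f$ and $g$ by their Moreau envelopes, takes one gradient step, and then decreases the smoothing parameter. The main theorem [1, Thm. III.7] bounds the smoothed gradients and shows that a subsequence along which they vanish can cluster only at DC composite critical points.

In this paper, we prove that theorem (Theorem III.3 below) by writing the Moreau envelope of $\psi\in\{f,g\}$ as

$${}^\mu\psi(z)=\min_u\Big\{\psi(z-\mu u)+\frac\mu2\|u\|^2\Big\}.$$

This formula has no singularity at $\mu=0$. Its minimand is Lipschitz continuous in $z$, nondecreasing in $\mu$ after adding a linear term, and convex in $(z,u)$ after adding $\eta\|z\|^2$. Each property survives minimization over $u$, and together they supply all that we need from the envelope. Table I compares the two proofs.

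**Table I.** Ingredients of the two proofs

| Purpose | Proof in [1] | Present proof |
|---|---|---|
| Differentiability of the envelope | Imported from [6, Cor. 3.4] | Proved in Lemma II.4(c) |
| Change of smoothing parameter, and lower bound on the surrogates | An estimate from [3] and pointwise convergence of envelopes [5, Thm. 1.25] | $Lt-t^2/2\le L^2/2$, applied to the minimand |
| Boundedness of gradients | Imported as [1, Fact B.2] | Lipschitz continuity of the minimand |
| Criticality of cluster points | Gradient sub-consistency [3, Thm. 4.4(a)], a sum rule for outer limits, and a distance formula [5, Exe. 4.8] | The limit of inequality (14) |

**Related works.** To our knowledge, [1] contains the only previous complete proof of the theorem. Telescoping the decrease of time-varying surrogates is the scheme of Böhm and Wright [2], extended to nonlinear $\mathfrak S$ by Kume and Yamada [3] and to Problem I.1 in [1]. We keep this scheme and the standard backtracking estimate. The later framework [4] includes gradient consistency in its definition of a smoothing function and assumes lower regularity, which a DC composite function may lack.

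The envelope properties in Lemma II.4 are known, and our contribution is the short route through them to the theorem. For Lipschitz continuity and weak convexity, see [2, Lem. 3.3] and [7, Lem. 2.5]. A proof of the latter by joint convexity appears in [8, Lem. 6]. Estimate (5) appears with an extra factor $\mu/\nu$ in [2, Lem. 4.1], and with $L^2$ in place of $L^2/2$ in [3, Lem. 4.1]. The rescaling is classical in the theory of the Hopf–Lax formula [9, Sec. 3.3.2].

For linear inner mappings, variable smoothing has also been analyzed through approximate subgradients [10, Sec. 3.4] and through limits of bounded dual variables [11, Sec. 5]. Our treatment of cluster points is in the same spirit. The path-length argument in Appendix C is familiar from the analysis of gradient sampling [12].

**Notation.** $\mathbb N$ is the set of positive integers. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The derivative $\mathrm D\mathfrak S(x)$ is regarded as an $n\times d$ matrix.

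## II. Preliminary

From nonsmooth analysis, we need only definitions.

**Definition II.1** (Subdifferentials [5, Def. 8.3]). For $\psi:\mathbb R^N\to\mathbb R$, the *Fréchet subdifferential* $\partial_{\rm F}\psi(\bar x)$ consists of all $v$ such that

$$\psi(x)\ge\psi(\bar x)+\langle v,x-\bar x\rangle+o(\|x-\bar x\|)\quad(x\to\bar x). \tag{2}$$

The *limiting subdifferential* $\partial_{\rm L}\psi(\bar x)$ consists of all limits of vectors $v_k\in\partial_{\rm F}\psi(x_k)$ with $x_k\to\bar x$ and $\psi(x_k)\to\psi(\bar x)$. Constant sequences show that $\partial_{\rm F}\psi(\bar x)\subset\partial_{\rm L}\psi(\bar x)$.

**Definition II.2** (DC composite critical point [13], [1, Def. II.3]). A point $\bar x\in\mathbb R^d$ is a *DC composite critical point* of Problem I.1 if

$$\partial_{\rm L}(f\circ\mathfrak S)(\bar x)\cap\partial_{\rm L}(g\circ\mathfrak S)(\bar x)\ne\emptyset .$$

**Definition II.3** (Moreau envelope). For an $L$-Lipschitz continuous $\psi:\mathbb R^n\to\mathbb R$, set ${}^0\psi:=\psi$ and

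$${}^\mu\psi(z):=\min_{w\in\mathbb R^n}\Big\{\psi(w)+\frac1{2\mu}\|w-z\|^2\Big\}\quad(\mu>0). \tag{3}$$

The minimum is attained because the minimand is continuous and coercive. Substituting $w=z-\mu u$ gives

$${}^\mu\psi(z)=\min_{u\in\mathbb R^n}Q_\mu(z,u),\qquad Q_\mu(z,u):=\psi(z-\mu u)+\frac\mu2\|u\|^2, \tag{4}$$

which also holds for $\mu=0$. The next lemma is the only one in this paper.

**Lemma II.4** (Properties inherited from the minimand). Let $\psi:\mathbb R^n\to\mathbb R$ be $\eta$-weakly convex and $L$-Lipschitz continuous, and let $\mu\in(0,(2\eta)^{-1}]$.

(a) For every $\nu\in[0,\mu]$,

$${}^\mu\psi\le{}^\nu\psi\le{}^\mu\psi+(\mu-\nu)\frac{L^2}2 . \tag{5}$$

(b) ${}^\mu\psi$ is $L$-Lipschitz continuous, and ${}^\mu\psi+\eta\|\cdot\|^2$ is convex.

(c) ${}^\mu\psi$ is differentiable with $\|\nabla{}^\mu\psi\|\le L$, and for all $z,h\in\mathbb R^n$,

$$-\eta\|h\|^2\le{}^\mu\psi(z+h)-{}^\mu\psi(z)-\langle\nabla{}^\mu\psi(z),h\rangle\le\frac{\|h\|^2}{2\mu}. \tag{6}$$

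*Proof.* See Appendix A. ∎

## III. Convergence of Variable Smoothing for DC Composite Problem

### A. Smooth Surrogate Functions as Majorants

For $\mu\in(0,(2\eta)^{-1}]$, the surrogate function of [1] is $F^{\langle\mu\rangle}:=({}^\mu f-{}^\mu g)\circ\mathfrak S$. Its gradient is

$$\nabla F^{\langle\mu\rangle}(x)=\mathrm D\mathfrak S(x)^T\big(\nabla{}^\mu f(\mathfrak S(x))-\nabla{}^\mu g(\mathfrak S(x))\big). \tag{7}$$

We shift it by a constant and put $G^{\langle\mu\rangle}:=F^{\langle\mu\rangle}+\mu L_f^2/2$. At $\mu=0$, these definitions give $G^{\langle0\rangle}=F$. The right inequality of (5) for $f$ and the left one for $g$ show that $G^{\langle\mu\rangle}$ is nondecreasing in $\mu$:

$$F\le G^{\langle\nu\rangle}\le G^{\langle\mu\rangle}\qquad(0\le\nu\le\mu\le(2\eta)^{-1}). \tag{8}$$

Thus variable smoothing is gradient descent on a decreasing family of majorants of $F$. To bound the stepsizes from below, [1] imposes the following condition.

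**Assumption III.1** (Descent assumption [1, Assumption III.2]). For some $\varpi_1,\varpi_2>0$ and $\kappa_\mu:=\varpi_1+\varpi_2/\mu$, we have

$$F^{\langle\mu\rangle}(y)\le F^{\langle\mu\rangle}(x)+\langle\nabla F^{\langle\mu\rangle}(x),y-x\rangle+\frac{\kappa_\mu}2\|y-x\|^2 \tag{9}$$

whenever $x,y\in\mathbb R^d$ and $\mu\in(0,(2\eta)^{-1}]$.

### B. The Algorithm and Its Convergence Analysis

The smoothing parameters $(\mu_k)_{k=1}^\infty\subset(0,(2\eta)^{-1}]$ are required to satisfy

$$\mu_k\to0,\qquad\sum_{k=1}^\infty\mu_k=\infty,\qquad\mu_{k+1}\le\mu_k\quad(k\in\mathbb N). \tag{10}$$

> **Algorithm 1** (Variable smoothing with backtracking [1, Algs. 1 and 2])
>
> **Input:** $x_1\in\mathbb R^d$, $\rho,c\in(0,1)$, and $(\mu_k)_{k=1}^\infty$ as in (10).
>
> For $k=1,2,\dots$:
>
> 1. Set $F_k:=F^{\langle\mu_k\rangle}$ and $p_k:=\nabla F_k(x_k)$. Choose an initial guess $\gamma_{{\rm init},k}>0$.
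> 2. Let $\gamma_k$ be the first $\gamma$ in the list $\gamma_{{\rm init},k},\ \rho\gamma_{{\rm init},k},\ \rho^2\gamma_{{\rm init},k},\dots$ that satisfies the Armijo condition
> $$F_k(x_k-\gamma p_k)\le F_k(x_k)-c\gamma\|p_k\|^2. \tag{11}$$
> 3. Set $x_{k+1}:=x_k-\gamma_kp_k$.

**Assumption III.2** (Initial guesses [1, Assumption III.5]). There is $\delta>0$ such that $\gamma_{{\rm init},k}\ge\delta/\kappa_{\mu_k}$ for all $k\in\mathbb N$.

**Theorem III.3** (Convergence theorem [1, Thm. III.7]). Apply Algorithm 1 to Problem I.1 under Assumptions III.1 and III.2. Put

$$\Delta:=G^{\langle\mu_1\rangle}(x_1)-\inf F,\qquad\theta:=\frac{\min\{\delta,\,2(1-c)\rho\}}{\varpi_1\mu_1+\varpi_2},$$

and let $C$ be any positive number with $C\ge\Delta/(c\theta)$. Then the backtracking always terminates, and the following hold.

(a) For all $\underline k\le\bar k$ in $\mathbb N$,

$$\min_{\underline k\le k\le\bar k}\|\nabla F_k(x_k)\|\le\sqrt{\frac{C}{\sum_{k=\underline k}^{\bar k}\mu_k}} .$$

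(b) $\liminf_{k\to\infty}\|\nabla F_k(x_k)\|=0$.

(c) There is a subsequence $(x_{m(l)})_{l=1}^\infty$ with $\nabla F_{m(l)}(x_{m(l)})\to0$. Every cluster point of any such subsequence is a DC composite critical point.

*Proof.* See Appendix B. ∎

**Remark III.4** (Relation to the statements in [1]).

(a) The constant obtained in [1, App. E] is

$$\frac{\big(\varpi_1/(2\eta)+\varpi_2\big)\big(\Delta+\mu_1L_f^2/2\big)}{c\min\{\delta,2(1-c)\rho\}} .$$

It is at least $\Delta/(c\theta)$, so it is an admissible choice of $C$.

(b) Step 3 of Appendix B applies to arbitrary $x_k\to\bar x$ and $\mu_k\to0$. It shows that $(\nabla F_k(x_k))_{k=1}^\infty$ is bounded and that its cluster points lie in $\partial_{\rm F}(f\circ\mathfrak S)(\bar x)-\partial_{\rm F}(g\circ\mathfrak S)(\bar x)$. One of these cluster points has norm $\liminf_k\|\nabla F_k(x_k)\|$. Hence both parts of the sub-consistency theorem [1, Thm. III.1] follow as by-products.

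## IV. Role of the Descent Assumption

This section is not used in the proof of Theorem III.3. Assumption III.1 is verified for phase retrieval by a separate argument in [1, App. C]. The next proposition shows that the asymptotic conclusions do not require this verification, and that the verification itself can be shortened.

**Proposition IV.1** (Removal and verification of Assumption III.1).

(a) Apply Algorithm 1 to Problem I.1 without Assumptions III.1 and III.2. Suppose that one of the following holds for all $k$:

- $\gamma_{{\rm init},k}\ge\delta'\mu_k$, with a constant $\delta'>0$; or
- $\gamma_{{\rm init},k}=\gamma_{k-1}$, with a given $\gamma_0>0$.

Then the backtracking terminates, and Theorem III.3(b) and (c) hold. If $(x_k)_{k=1}^\infty$ is bounded, Theorem III.3(a) also holds for some $C>0$.

(b) Let $\mathfrak S=\mathfrak S_{\rm RPR}$, let $f=\lambda\|\cdot\|_1$ with $\lambda>0$, and let $g$ be convex and $L_g$-Lipschitz continuous. Then (9) holds with

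$$\kappa_\mu=\|A\|_{\rm op}^2\big(2L_g+6\lambda+4\|b\|_\infty/\mu\big).$$

In particular, Assumption III.1 holds for every loss in [1, Table I].

*Proof.* See Appendix C. ∎

**Remark IV.2** (The constant in [1, Prop. III.3(a)]). The coefficient of $1/\mu$ stated there is $4\max_i\|a_i\|^2|b_i|$, which is too small in general. Take the $\ell_1$ loss with $d=1$, $n\ge2$ and $a_i=b_i=1$. Near $x=1$ we have $F^{\langle\mu\rangle}(x)=n(x^2-1)^2/(2\mu)$, so (9) forces $\kappa_\mu\ge4n/\mu$, whereas the stated coefficient is $4$. By Proposition IV.1(b), the conclusion that the descent assumption holds is unaffected.

## V. Conclusion

We proved the convergence theorem of [1] from a single elementary lemma on the rescaled Moreau envelope. Monotonicity in the smoothing parameter gave the rate, and a quadratic lower bound uniform in that parameter gave the criticality of cluster points. The same estimates showed that the asymptotic conclusions do not depend on the descent assumption.

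## Appendix A. Proof of Lemma II.4

(a) The left inequality is immediate from (3); for $\nu=0$, take $w=z$. For the right one, Lipschitz continuity gives

$$Q_\nu(z,u)-Q_\mu(z,u)\le(\mu-\nu)\Big(L\|u\|-\frac{\|u\|^2}2\Big)\le(\mu-\nu)\frac{L^2}2 .$$

Now take $u$ to minimize $Q_\mu(z,\cdot)$.

(b) Each $Q_\mu(\cdot,u)$ is $L$-Lipschitz continuous, hence so is the minimum over $u$. By the parallelogram law,

$$Q_\mu(z,u)+\eta\|z\|^2=\Big(\psi+\frac\eta2\|\cdot\|^2\Big)(z-\mu u)+\frac\eta2\|z+\mu u\|^2+\frac\mu2(1-2\eta\mu)\|u\|^2 .$$

All three terms on the right are convex in $(z,u)$. Minimizing a jointly convex function over $u$ leaves a convex function of $z$.

(c) Fix $z$, let $u$ minimize $Q_\mu(z,\cdot)$, and put

$$P(h):={}^\mu\psi(z+h)-{}^\mu\psi(z)-\langle u,h\rangle+\eta\|h\|^2 .$$

Since

$${}^\mu\psi(z+h)\le Q_\mu\Big(z+h,\,u+\frac h\mu\Big)={}^\mu\psi(z)+\langle u,h\rangle+\frac{\|h\|^2}{2\mu},$$

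we have $P(h)\le K\|h\|^2$ with $K:=\eta+1/(2\mu)$. By (b), $P$ is convex, so for $t>0$,

$$0=(1+t)P(0)\le tP(h)+P(-th)\le tP(h)+Kt^2\|h\|^2 .$$

Dividing by $t$ and letting $t\searrow0$ gives $P(h)\ge0$. The bounds $0\le P(h)\le K\|h\|^2$ say that ${}^\mu\psi$ is differentiable at $z$ with gradient $u$, and that (6) holds. Finally, $\|u\|\le L$ by the Lipschitz continuity in (b). ∎

## Appendix B. Proof of Theorem III.3

**Step 1 (Stepsizes).** By (9),

$$F_k(x_k-\gamma p_k)\le F_k(x_k)-\gamma\big(1-\gamma\kappa_{\mu_k}/2\big)\|p_k\|^2 ,$$

so every $\gamma\in(0,2(1-c)/\kappa_{\mu_k}]$ satisfies (11). Hence the backtracking terminates. Either $\gamma_k=\gamma_{{\rm init},k}$ or the trial value $\gamma_k/\rho$ was rejected. In both cases,

$$\gamma_k\ge\min\{\delta,2(1-c)\rho\}/\kappa_{\mu_k}\ge\theta\mu_k . \tag{12}$$

**Step 2 (Parts (a) and (b)).** Put $G_k:=G^{\langle\mu_k\rangle}$, which differs from $F_k$ by a constant. By (11) and (8),

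$$c\gamma_k\|p_k\|^2\le G_k(x_k)-G_k(x_{k+1})\le G_k(x_k)-G_{k+1}(x_{k+1}).$$

Summing over $k$ and using $G_k\ge F\ge\inf F$, we get

$$\sum_{k=1}^\infty\gamma_k\|p_k\|^2\le\Delta/c . \tag{13}$$

With (12), this yields $\sum_{k=1}^\infty\mu_k\|p_k\|^2\le C$. Keeping only the terms with $\underline k\le k\le\bar k$ gives (a). Since $\sum_k\mu_k=\infty$, we also obtain (b), and with it the subsequence in (c).

**Step 3 (Part (c)).** Let $\bar x$ be a cluster point of such a subsequence. Put

$$z_k:=\mathfrak S(x_k),\quad u_k:=\nabla{}^{\mu_k}f(z_k),\quad v_k:=\nabla{}^{\mu_k}g(z_k),\quad J:=\mathrm D\mathfrak S(\bar x).$$

As $\|u_k\|\le L_f$ and $\|v_k\|\le L_g$, we may pass to a further subsequence along which $(x_k,u_k,v_k)\to(\bar x,u,v)$ for some $u,v$. By (7), $p_k\to J^T(u-v)$ along it, and therefore $J^Tu=J^Tv$.

For every $w\in\mathbb R^n$, (5) with $\nu=0$ and (6) give

$$f(w)\ge{}^{\mu_k}f(w)\ge f(z_k)-\frac{\mu_kL_f^2}2+\langle u_k,w-z_k\rangle-\eta\|w-z_k\|^2 . \tag{14}$$

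Take the limit along the subsequence, and then substitute $w=\mathfrak S(x)=\mathfrak S(\bar x)+J(x-\bar x)+o(\|x-\bar x\|)$. The result is

$$f(\mathfrak S(x))\ge f(\mathfrak S(\bar x))+\langle J^Tu,x-\bar x\rangle+o(\|x-\bar x\|).$$

By (2), $J^Tu\in\partial_{\rm F}(f\circ\mathfrak S)(\bar x)$. The same argument for $g$ gives $J^Tv\in\partial_{\rm F}(g\circ\mathfrak S)(\bar x)$. Since $J^Tu=J^Tv$ and $\partial_{\rm F}\subset\partial_{\rm L}$, the point $\bar x$ is a DC composite critical point. ∎

## Appendix C. Proof of Proposition IV.1

(a) Since $F_k$ is differentiable and $c<1$, condition (11) holds for all small $\gamma>0$, so the backtracking terminates. Inequality (13) and Step 3 of Appendix B used neither of the omitted assumptions. It therefore suffices to treat the following two cases.

**Case 1: $(x_k)_{k=1}^\infty$ is unbounded.** Then $\sum_k\gamma_k\|p_k\|=\sum_k\|x_{k+1}-x_k\|=\infty$. Together with (13), this forces $\liminf_k\|p_k\|=0$.

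**Case 2: $(x_k)_{k=1}^\infty$ is bounded.** By (7), $(p_k)_{k=1}^\infty$ is bounded too. Choose a closed ball $B$ containing all $x_k$ and $x_k-p_k$, and let $M>0$ be a Lipschitz constant of $\mathfrak S$ on $B$. For $x,y\in B$, put

$$h:=\mathfrak S(y)-\mathfrak S(x),\qquad s:=(\nabla{}^\mu f-\nabla{}^\mu g)(\mathfrak S(x)).$$

The upper bound in (6) for $f$, the lower bound for $g$, and $\eta\le1/(2\mu)$ give

$$F^{\langle\mu\rangle}(y)-F^{\langle\mu\rangle}(x)\le\langle s,h\rangle+\|h\|^2/\mu .$$

Here $\|s\|\le L_f+L_g$, $\|h\|\le M\|y-x\|$, and $\|h-\mathrm D\mathfrak S(x)(y-x)\|\le\frac12L_{\mathrm D\mathfrak S}\|y-x\|^2$. Thus (9) holds on $B$ with $\kappa_\mu=(L_f+L_g)L_{\mathrm D\mathfrak S}+2M^2/\mu$.

As in Step 1, every positive $\gamma\le\min\{1,2(1-c)/\kappa_{\mu_k}\}$ now satisfies (11). This threshold is at least $\theta_0\mu_k$ for a constant $\theta_0>0$, so

$$\gamma_k\ge\min\{\gamma_{{\rm init},k},\,\rho\theta_0\mu_k\}.$$

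For the first rule of initial guesses, we get $\gamma_k\ge\min\{\delta',\rho\theta_0\}\mu_k$. For the second, induction and $\mu_k\le\mu_{k-1}$ give $\gamma_k\ge\min\{\gamma_0/\mu_1,\rho\theta_0\}\mu_k$. Either bound replaces (12) in Step 2, which yields Theorem III.3(a) and (b).

(b) Fix $x,y\in\mathbb R^d$ and put $e:=A(y-x)$. We bound the contributions of $f$ and $g$ to (9) separately.

The envelope $r$ of $\lambda|\cdot|$ is the Huber function, whose derivative $r'(\tau)$ is $\tau/\mu$ clipped to $[-\lambda,\lambda]$. We have ${}^\mu f(\mathfrak S(x))=\sum_i\phi_i(\langle a_i,x\rangle)$ with $\phi_i(t):=r(t^2-b_i)$. The derivative $\phi_i'(t)=2t\,r'(t^2-b_i)$ is continuous and piecewise polynomial, with

$$\phi_i''(t)=\begin{cases}\pm2\lambda,&|t^2-b_i|>\lambda\mu,\\[2pt] 6(t^2-b_i)/\mu+4b_i/\mu,&|t^2-b_i|<\lambda\mu .\end{cases}$$

Hence $\phi_i''\le6\lambda+4\|b\|_\infty/\mu$ outside a finite set. Integrating twice and summing over $i$ shows that ${}^\mu f(\mathfrak S(y))$ exceeds its linearization at $x$ by at most $(3\lambda+2\|b\|_\infty/\mu)\|e\|^2$.

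Since $g$ is convex, its minimand in (4) is jointly convex, so ${}^\mu g$ is convex. Put $v:=\nabla{}^\mu g(\mathfrak S(x))$. By (1), $\mathfrak S(y)-\mathfrak S(x)=\mathrm D\mathfrak S(x)(y-x)+e\odot e$. As $\|v\|_\infty\le L_g$,

$${}^\mu g(\mathfrak S(y))\ge{}^\mu g(\mathfrak S(x))+\langle\mathrm D\mathfrak S(x)^Tv,y-x\rangle-L_g\|e\|^2 .$$

Subtracting this from the estimate for $f$ and using $\|e\|\le\|A\|_{\rm op}\|y-x\|$ gives (9) with the stated $\kappa_\mu$. ∎
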